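# Perfect alignment of layers maximizes the cost of controlling a stable feedforward multiplex network

Claude

*Autonomous unpublished manuscript*

## Abstract

When control signals reach a multiplex network through one layer, the cost of steering a deeper layer depends on the layer spectra and on the alignment of their eigenmodes. Which alignments make control easy or hard has remained open beyond a one-mode approximation. Here we answer this question for feedforward stacks of $L$ stable, undirected layers of $N$ nodes, with invertible couplings and unrestricted control time. For every $N$, $L$ and $k$, the sum of the $k$ largest target-layer energies is maximized by perfect alignment, and only perfect alignment maximizes their average. Alignment is also costliest in a replica-coupled duplex when the final states of both layers are prescribed. We then treat deep replica-coupled networks with $N$ fixed. For bounded, separated spectra, the smallest attainable value of the $j$-th energy is of order $L^{j-1}$ times the cheapest aligned energy, and rotating only the target layer of an aligned stack attains this order. If the layers share a simple spectrum and are rotated independently by a common law with bounded density, all energies have one exponential rate, given by a top Lyapunov exponent.

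## I. Introduction

Many social, biological and engineered systems consist of several layers of interactions, of which only one is open to intervention. A signal injected into that layer is filtered by every layer it crosses. The price of reaching a deep layer therefore depends both on the individual layers and on how they are arranged relative to one another.

Early studies of multiplex control counted driver nodes [1–3], and Wang and Zou compared the energy required under different interlayer patterns [4]. For general networks, the energy has been related to the spectrum and the number of drivers [5,6], to the number of targets [7], and to the length of control chains [8,9]. Srivastava *et al.* [10] identified the parameter specific to a layered architecture: the alignment between the eigenmodes of different layers. Keeping one mode in each layer of a duplex, they found that the cost of the target mode falls as the inverse square of the overlap. They studied average and maximum energies numerically, and proposed more layers, general couplings and optimal design as further problems. General eigenvalue bounds for Lyapunov equations [11,12] do not, to our knowledge, determine the extremal alignments.

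Here we show that the one-mode conclusion reverses when the whole target layer is considered. For stable undirected layers, invertible feedforward couplings and unrestricted time, alignment is best for the easiest direction, but it is exactly the worst arrangement for the average and maximum energies. In deep networks the difference is exponential. Suppose that $N$ is fixed, that replica nodes are joined with unit weight, and that every layer has decay rates $b_1<\dots<b_N$. The average and maximum energies then scale as follows.

| Alignment | Energy at depth $L$ |
|---|---|
| Perfect (the worst) | order $L^{1/2}\,b_N^{2L}$ |
| Optimal | order $L^{N-1/2}\,b_1^{2L}$ |
| Uniformly random | $H^{L+o(L)}$ almost surely |

The number $H$ is within a factor $\exp[(b_N/b_1)^4/N]$ of the harmonic mean of the $b_i^2$.

Section II sets up the model. Section III identifies the costliest alignment, and Section IV explains the mechanism. Section V treats optimal and random alignments, and Section VI lists open cases. All proofs are in the Supplemental Material.

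## II. Formulation

Layer $l$ has state $x_l\in\mathbb R^N$ and obeys

$$\dot x_l=-A_lx_l+K_lx_{l-1},\qquad l=1,\dots,L,\qquad x_0=u. \tag{1}$$

Each $A_l$ is real symmetric with eigenvalues $0<a_{l,1}\le\dots\le a_{l,N}$. Each $K_l$ is real and invertible, with singular values $\kappa_{l,1}\ge\dots\ge\kappa_{l,N}$. *Replica coupling* means that the $K_l$ are multiples of the identity. The duplex of Ref. [10] has $L=2$, $K_1=I$, $K_2=\kappa I$ and layer matrices $-A_l$.

We write $\langle f\rangle=\frac1{2\pi}\int_{\mathbb R}f(\omega)\,d\omega$. The transfer matrix and Gramian of the target layer are

$$G(s)=(s+A_L)^{-1}K_L\cdots(s+A_1)^{-1}K_1,\qquad W=\langle G(\mathrm i\omega)G(\mathrm i\omega)^*\rangle .$$

The matrix $W$ is real and positive definite. Starting from rest, the infimum of $\int|u|^2dt$ over all horizons and all inputs that bring $x_L$ to $y$ is $y^TW^{-1}y$.

The *control energies* $E_1\le\dots\le E_N$ are the eigenvalues of $W^{-1}$. The maximum energy is $E_N$. As in Ref. [10], we measure the average energy by summing over an orthonormal set of targets, which gives $\bar E=\sum_iE_i$.

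A one-mode chain ($N=1$) is described by a positive vector $\theta=(a_1,\dots,a_L,r)$, where $1/r$ is the product of its couplings. Put

$$h_\theta(\omega)=r^2\prod_l(\omega^2+a_l^2),\qquad e(\theta)=\langle 1/h_\theta\rangle^{-1},$$

so that $e(\theta)$ is its control energy. The spectra of a multiplex define $N$ such chains,

$$\theta_i=\Big(a_{1,i},\dots,a_{L,i},\prod_l\kappa_{l,i}^{-1}\Big),\qquad e_i=e(\theta_i),$$

and $\theta_1\le\dots\le\theta_N$ coordinatewise.

The network is *perfectly aligned* if there are orthonormal bases $(v_{l,i})_i$, for $l=0,\dots,L$, such that

$$A_lv_{l,i}=a_{l,i}v_{l,i},\qquad K_lv_{l-1,i}=\kappa_{l,i}v_{l,i}\qquad(l\ge1).$$

It then splits into the chains $\theta_i$, and $E_i=e_i$.

Finally, $x\prec_w y$ means that, for every $k$, the $k$ largest entries of $x$ sum to at most the $k$ largest entries of $y$. We write $\lambda(\cdot)$ for eigenvalues and $\sigma(\cdot)$ for singular values.

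## III. Structure-control relationships: The costliest alignment

### A. Arbitrary depth and interlayer coupling

**Theorem 1.** *Every network (1) satisfies $E_1\ge e_1$ and*

$$\sum_{i=k}^NE_i\le\sum_{i=k}^Ne_i,\qquad k=1,\dots,N. \tag{2}$$

*Moreover, $\bar E=\sum_ie_i$ if and only if the network is perfectly aligned.*

Thus (2) is the best possible upper bound in terms of the spectra. For example, take a duplex with unit couplings and rates $\{1,2\}$ in each layer. Its energies are $4$ and $32$ when it is aligned, and $12$ and $12$ when the modes are exchanged.

Theorem 1 also has a combinatorial consequence. Let all layers be copies of one graph, with $A_l=cI-\text{(adjacency matrix)}$ positive definite. Let $K_1=I$, and join consecutive layers by perfect matchings. Then $\bar E$ is largest exactly when every matching is an automorphism of the graph. Joining each node to its own replica is therefore a worst choice.

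### B. Duplex networks with both final states prescribed

Ref. [10] prescribes the final states of both layers. To treat that task, take $L=2$, $K_1=I$ and $K_2=\kappa I$. Write $A=A_1$ and $B=A_2$, with increasing eigenvalues $a_i$ and $b_i$. Let $V_1$ and $V_2$ be the diagonal blocks of the inverse of the full $2N\times2N$ Gramian. Reaching $(x,0)$ costs $x^TV_1x$, and reaching $(0,y)$ costs $y^TV_2y$.

**Theorem 2.** *For positive definite $A,B$ and unrestricted time,*

$$\lambda(V_1)\prec_w\big(2(a_i+b_i)\big)_i,\qquad \lambda(V_2)\prec_w\big(2\kappa^{-2}b_i(a_i+b_i)^2\big)_i .$$

*Perfect alignment attains both bounds. For every alignment, $\operatorname{tr}V_1=2\operatorname{tr}(A+B)$.*

The average cost of the input layer is thus independent of alignment, while that of the target layer is maximized by it. For the maximum energy, neither stability nor a long horizon is needed.

**Proposition 3.** *Let $A,B$ be arbitrary real symmetric matrices and let $T>0$. Let $a_*$ be an eigenvalue of $A$ of largest modulus. For $|y|=1$, reaching $(0,y)$ at time $T$ costs at most as much as reaching $(0,1)$ in the one-mode duplex with rates $(a_*,b_N)$. Equality holds if $Ay=a_*y$ and $By=b_Ny$.*

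## IV. Intuition from one-mode chains

The optimal input of a one-mode chain has power spectrum

$$m_\theta(\omega)=e(\theta)^2/h_\theta(\omega),\qquad \langle m_\theta\rangle=e(\theta).$$

The mechanism behind Theorem 1 is that a harder chain needs more power *at every frequency*.

**Lemma 4.** *(a) For $\omega\ne0$, $m_\theta(\omega)$ is strictly increasing in each coordinate of $\theta$.*

*(b) If $\theta'\le\theta$ or $\theta'\ge\theta$, then*

$$e(\theta')-e(\theta)\le\langle m_{\theta'}\log(h_{\theta'}/h_\theta)\rangle, \tag{3}$$

*with equality only when $\theta'=\theta$.*

At a fixed frequency, misalignment conserves the product of the gains and can only transfer gain from easier directions to harder ones. The energy saved per unit of logarithmic gain is $m_\theta(\omega)$. By part (a), the harder directions save more than the easier ones lose. Part (b) turns this first-order observation into a global inequality.

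## V. Depth-dependence of the control energy

In this section $N\ge2$ is fixed and $K_l=I$. Other replica weights multiply all energies by a common factor.

### A. Optimal alignment

**Theorem 5.** *Let $L\ge N$ and $0<\alpha\le a_{l,i}\le\beta$. Suppose that $a_{l,2}-a_{l,1}\ge\delta>0$ for every $l$, and that consecutive eigenvalues of $A_L$ differ by at least $\delta$. There are constants $c,C>0$, depending only on $N,\alpha,\beta,\delta$, with the following properties.*

*(a) For every alignment and every $j$, $E_j\ge cL^{j-1}e_1$.*

*(b) Suppose that a unit vector $p$ satisfies $A_lp=a_{l,1}p$ for all $l<L$, and that $|q_i^Tp|\ge\epsilon>0$ for each unit eigenvector $q_i$ of $A_L$. Then $E_j\le C\epsilon^{-2}L^{j-1}e_1$ for every $j$.*

*(c) For every $j$, $c\sqrt L\prod_la_{l,j}^2\le e_j\le C\sqrt L\prod_la_{l,j}^2$.*

A rotation of the target layer achieves $\epsilon=N^{-1/2}$. One design is therefore optimal, up to constants, for all $N$ energies at once. It routes the signal through the slowest mode and spreads it over all modes in the last layer. A similar ladder of powers occurs in the flat limit of kernel matrices [13].

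### B. Random alignment

**Theorem 6.** *Let $A_l=U_l^T\Lambda U_l$, where $\Lambda=\operatorname{diag}(b_1,\dots,b_N)$ and $0<b_1<\dots<b_N$. Let the $U_l\in SO(N)$ be independent and identically distributed, with bounded density relative to Haar measure. Write $G_L$ for the transfer matrix of the first $L$ layers, and set*

$$\gamma(\omega)=\lim_{L\to\infty}L^{-1}\,\mathbb E\log\|G_L(\mathrm i\omega)\|,\qquad\gamma_*=\sup_\omega\gamma(\omega).$$

*There is a constant $C$ such that, almost surely, $E_N/E_1\le L^C$ for all large $L$, and*

$$\lim_{L\to\infty}L^{-1}\log E_j=-2\gamma_*\qquad\text{for every }j.$$

*For Haar-distributed rotations, $0\le\log(N^{-1}\operatorname{tr}\Lambda^{-2})-2\gamma_*\le(b_N/b_1)^4/N$.*

The singular values of a long random product typically separate exponentially [14,15]. The control energies do not, because the Gramian combines many frequencies. The law of $U_l$ may be concentrated arbitrarily near the identity, so even slight misalignment removes the exponential spread of the aligned network.

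## VI. Conclusion and Future Directions

For stable undirected layers with invertible feedforward coupling and unrestricted time, we have determined the worst alignment exactly. For deep replica-coupled networks of fixed width, under the spectral assumptions of Section V, we have also found the optimal order and the random exponent.

Three questions remain open. We have not proved the analogue of (2) at finite horizons, where we have only Proposition 3. We do not know whether Theorem 2 extends to three or more layers. Directed layers and feedback between layers also lie outside our arguments.

---

# Supplemental Material

We use three standard facts [16].

- **Horn's inequality.** The product of the $k$ largest singular values of $XY$ is at most the corresponding product for $X$ times that for $Y$. Consequently $\sigma(XY)^2\prec_w(\sigma_i(X)^2\sigma_i(Y)^2)_i$, with both lists in the same order.
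- **Ky Fan norms.** The sum of the $k$ largest singular values is a norm.
- **Monotone operations.** For sorted nonnegative vectors, $\prec_w$ is preserved by squaring, and by multiplying by nonnegative weights sorted in the same order.

## S1. One-mode chains: Proof of Lemma 4

Differentiating $e=\langle1/h\rangle^{-1}$ in any parameter gives

$$\partial e=\langle m\,\partial\log h\rangle. \tag{S1}$$

In particular, $e$ is strictly increasing in each coordinate.

(a) Since $m_\theta$ is proportional to $r^2$, it suffices to vary one rate $a=a_l$. Put $\phi=a^2/(\omega^2+a^2)$ and write $1/h=\phi\psi$. Both $\phi$ and $\psi$ are positive and nonincreasing in $|\omega|$. Chebyshev's association inequality for the measure $\phi\,d\omega$, together with (S1), gives

$$a\,\partial_a\log e=2\frac{\langle\phi^2\psi\rangle}{\langle\phi\psi\rangle}\ge2\frac{\langle\phi^2\rangle}{\langle\phi\rangle}=1 .$$

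Hence $a\,\partial_a\log m\ge2-2\phi>0$ for $\omega\neq0$.

(b) Let $\theta(t)=\theta+t(\theta'-\theta)$. By (S1), the right side of (3) minus its left side equals

$$\int_0^1\big\langle(m_{\theta'}-m_{\theta(t)})\,\partial_t\log h_{\theta(t)}\big\rangle\,dt .$$

Suppose that $\theta'\ne\theta$, $t<1$ and $\omega\ne0$. By (a), both factors are positive if $\theta'\ge\theta$, and both are negative if $\theta'\le\theta$. ∎

## S2. The costliest alignment: Proof of Theorem 1

*Step 1: gains at one frequency.* Choose real orthonormal vectors $v_i$ with $Wv_i=v_i/E_i$. Put $d_i(\omega)=|G(\mathrm i\omega)^*v_i|^2$, so that $\langle d_i\rangle=1/E_i$.

The singular values of $(\mathrm i\omega+A_l)^{-1}$ are $(\omega^2+a_{l,i}^2)^{-1/2}$. Bounding each factor of $G^*$ by its extreme singular values gives

$$1/h_{\theta_N}\le d_i\le1/h_{\theta_1}.$$

Thus $e_1\le E_i\le e_N$, and all logarithms below are bounded functions of $\omega$.

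A matrix multiplies $n$-dimensional volumes by at least the product of its $n$ smallest singular values. Apply this to each factor of $G^*$ in turn, starting from $v_k,\dots,v_N$. The Gram determinant of $G^*v_k,\dots,G^*v_N$ is then at least $\prod_{i\ge k}1/h_{\theta_i}$. By Hadamard's inequality, it is at most $\prod_{i\ge k}d_i$. Therefore

$$\sum_{i\ge k}\log(d_ih_{\theta_i})\ge0\qquad\text{for all }k\text{ and }\omega. \tag{S2}$$

*Step 2: comparison chains.* Join $\theta_1,\dots,\theta_N$ successively by line segments. This path is totally ordered, and $e$ increases continuously along it from $e_1$ to $e_N$. It therefore contains points $\theta_1'\le\dots\le\theta_N'$ with $e(\theta_i')=E_i$.

Put $m_i=m_{\theta'_i}$. By Lemma 4(a) and continuity, $0<m_1\le\dots\le m_N$ at every frequency. Summation by parts in (S2) yields

$$\sum_{i\ge k}\langle m_i\log(d_ih_{\theta_i})\rangle\ge0. \tag{S3}$$

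On the other hand, $\log x\le x-1$ and $m_ih_{\theta_i'}=E_i^2$, so

$$\langle m_i\log(d_ih_{\theta_i'})\rangle\le E_i^2\langle d_i\rangle-\langle m_i\rangle=0. \tag{S4}$$

*Step 3: conclusion.* The points $\theta_i$ and $\theta_i'$ are comparable. Lemma 4(b), (S3) and (S4) give

$$\sum_{i\ge k}(E_i-e_i)\le\sum_{i\ge k}\langle m_i\log(h_{\theta_i'}/h_{\theta_i})\rangle\le0 .$$

*Step 4: equality.* Perfect alignment gives equality. Conversely, suppose that equality holds for $k=1$. Lemma 4(b) forces $\theta_i'=\theta_i$, and (S4) then forces $d_i=1/h_{\theta_i}$ identically. At $\omega=0$ this reads

$$|K_1^TA_1^{-1}\cdots K_L^TA_L^{-1}v_i|=\prod_l\kappa_{l,i}/a_{l,i}.$$

For $i=1$, the right side is the product of the norms of the factors, so each factor attains its norm. Set $v_{L,1}=v_1$ and $v_{l-1,1}=K_l^Tv_{l,1}/\kappa_{l,1}$. These are unit vectors with $A_lv_{l,1}=a_{l,1}v_{l,1}$ and $K_lv_{l-1,1}=\kappa_{l,1}v_{l,1}$.

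All the factors respect the orthogonal complements of these vectors. Restricting to those complements and repeating the argument with $v_2,\dots,v_N$ produces the aligned bases. ∎

## S3. Duplex networks: Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* Rescaling $x_2$ reduces the problem to $\kappa=1$. Write the drift matrix, input matrix and inverse Gramian as

$$M=\begin{pmatrix}-A&0\\I&-B\end{pmatrix},\qquad S=\begin{pmatrix}I\\0\end{pmatrix},\qquad V=\begin{pmatrix}V_1&-F\\-F^T&V_2\end{pmatrix}.$$

The Lyapunov equation for $V^{-1}$ is equivalent to

$$VM+M^TV+VSS^TV=0. \tag{S5}$$

Multiplying by $V^{-1}$ and taking the trace gives $\operatorname{tr}V_1=2\operatorname{tr}(A+B)$. The lower diagonal block of (S5) is $BV_2+V_2B=F^TF$. Hence

$$V_2=\langle Y^*Y\rangle,\qquad Y=F(\mathrm i\omega+B)^{-1}. \tag{S6}$$

Next we use a form of Kalman's frequency identity [17]. For $y\in\mathbb C^N$, set $x=(\mathrm i\omega+B)y$, $u=(\mathrm i\omega+A)x$ and $z=(x,y)$. Then $\mathrm i\omega z=Mz+Su$, and (S5) gives

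$$0=2\operatorname{Re}\,z^*V(Mz+Su)=|u|^2-|u-V_1x+Fy|^2 .$$

Define the symmetric matrix $D=V_1-A-B$ and the polynomial

$$R(s)=s^2I+sD+F-(D+B)B .$$

Since $u-V_1x+Fy=R(-\mathrm i\omega)y$, we obtain

$$|R(-\mathrm i\omega)y|=|(\mathrm i\omega+A)(\mathrm i\omega+B)y|\qquad\text{for all }y. \tag{S7}$$

Fix $k$. Let the columns of $Q$ be orthonormal eigenvectors for the $N-k+1$ largest eigenvalues of $D$, and set

$$f(s)=\frac{\det(Q^TR(s)Q)}{\prod_{i\ge k}(s+a_i)(s+b_i)}.$$

This rational function has no poles in $\operatorname{Re}s\ge0$ and tends to $1$ at infinity. By (S7) and Horn's inequality, $|f|\le1$ on the imaginary axis. The maximum principle extends this bound to the right half-plane. As $s\to+\infty$,

$$f(s)=1+\frac1s\Big(\operatorname{tr}Q^TDQ-\sum_{i\ge k}(a_i+b_i)\Big)+O(s^{-2}),$$

so the bracket is nonpositive. Thus $\lambda(D)\prec_w(a_i+b_i)_i$. Since $\operatorname{tr}D=\sum_i(a_i+b_i)$, the smallest eigenvalue of $D$ is at least $a_1+b_1>0$. Applying the Ky Fan norms to $V_1=A+B+D$ proves the first bound.

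At $\omega=0$, (S7) gives $R(0)=OAB$ for some orthogonal $O$. Hence $F=JB$ with $J=OA+D+B$, and $\sigma(J)\prec_w(2(a_i+b_i))_i$. Horn's inequality for $Y=J\cdot B(\mathrm i\omega+B)^{-1}$ and the monotone operations now yield

$$\lambda(Y^*Y)\prec_w\Big(4(a_i+b_i)^2\frac{b_i^2}{\omega^2+b_i^2}\Big)_i .$$

The right side is nondecreasing in $i$ at every $\omega$, and $\langle b^2/(\omega^2+b^2)\rangle=b/2$. Applying the Ky Fan norms to (S6) proves the second bound.

For $N=1$, direct inversion of the Gramian gives $V_1=2(a+b)$ and $V_2=2b(a+b)^2$. Aligned layers therefore attain both bounds. ∎

*Proof of Proposition 3.* Since $x_1(0)=x_1(T)=0$, the cross term in $|\dot x_1+Ax_1|^2$ integrates to zero. The energy is therefore the minimum of

$$\int_0^T(|\dot x_1|^2+|Ax_1|^2)\,dt\qquad\text{subject to}\qquad\kappa\int_0^T\exp(-B(T-t))\,x_1\,dt=y .$$

Replacing $A$ by $a_*I$ cannot decrease this minimum, and it decouples the problem in the eigenbasis of $B$. The reciprocal cost of a mode with rate $b$ is then

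$$\kappa^2\int_0^T\!\!\int_0^T\exp(-b(2T-t-t'))\,\Gamma(t,t')\,dt\,dt',$$

where $\Gamma\ge0$ is the Dirichlet Green function of $-\partial_t^2+a_*^2$. This expression decreases in $b$, which proves the bound. A common eigenvector already decouples in the original problem, which gives the equality case. ∎

## S4. Optimal alignment: Proof of Theorem 5

Constants may change from line to line. Put $\tau=L^{-1/2}$, $\Pi=\prod_la_{l,1}^2$, $g=1/h_{\theta_1}$ and $\rho(\omega)=|\omega|+N\tau$.

*Part (c).* For $|\omega|\le\tau$ we have $g\ge\exp(-\alpha^{-2})/\Pi$. For all $\omega$, Bernoulli's inequality gives

$$\Pi g\le(1+\omega^2/\beta^2)^{-L}\le\big(1+L\omega^2/(N\beta^2)\big)^{-N}.$$

Rescaling $\omega$ by $\tau$, we obtain

$$c\,\Pi/\tau\le e_1\le C\,\Pi/\tau,\qquad\langle\rho^{2n}g\rangle\le CL^{-n}/e_1\quad(0\le n<N). \tag{S8}$$

The same estimates apply to each chain $\theta_j$.

*Part (a).* The case $j=1$ is contained in Theorem 1, so let $n=j-1\ge1$. Define $\Phi(s)=G(s)\prod_l(s+a_{l,1})$. Each factor $(s+a_{l,1})(s+A_l)^{-1}$ is an analytic contraction on $\operatorname{Re}s>-\alpha$, and hence so is $\Phi$.

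Consider the real nodes $s_k=k\tau\le N$, for $1\le k\le n$. By Horn's inequality, the product of the two largest singular values of $\Phi(s_k)$ is at most

$$\prod_l\frac{s_k+a_{l,1}}{s_k+a_{l,2}}\le\vartheta^{2L},\qquad\vartheta=\Big(1-\frac{\delta}{N+\beta}\Big)^{1/2}<1.$$

The second largest singular value is therefore at most $\vartheta^L$.

Choose a leading left singular vector of each real matrix $\Phi(s_k)$. Let $y$ be any real unit vector orthogonal to these $n$ vectors, and put $f=y^T\Phi$. Then $|f(s_k)|\le\vartheta^L$. Cauchy's estimate gives $|f^{(n)}|\le n!\,\alpha^{-n}$ on $\operatorname{Re}s\ge0$.

Interpolate $f$ at the nodes. Each Lagrange basis polynomial has modulus at most $(\rho/\tau)^n$ at $\mathrm i\omega$. The Hermite–Genocchi formula bounds the remainder by $\alpha^{-n}\rho^n$. Thus

$$|f(\mathrm i\omega)|\le(n\vartheta^LL^{n/2}+\alpha^{-n})\rho^n\le C\rho^n .$$

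By (S8), $y^TWy=\langle|f|^2g\rangle\le CL^{-n}/e_1$. This holds on a subspace of codimension at most $n$, so the min-max principle gives $1/E_j\le CL^{-n}/e_1$.

*Part (b).* Let $b_i=a_{L,i}$. For real $y$, define

$$P_y(s)=\sum_i(q_i^Ty)(q_i^Tp)\prod_{k\ne i}(s+b_k).$$

Evaluation at the points $-b_i$ shows that the Euclidean norm of its coefficients satisfies $\|P_y\|\ge c\epsilon|y|$. In particular, $y\mapsto P_y$ is an isomorphism onto the real polynomials of degree less than $N$. The assumption on $p$ gives

$$y^TWy\ge\langle|y^TG(\mathrm i\omega)p|^2\rangle=\Big\langle\frac{g\,|P_y(\mathrm i\omega)|^2}{\prod_{i\ge2}(\omega^2+b_i^2)}\Big\rangle\ge\frac c\Pi\int_{-\tau}^\tau|P_y(\mathrm i\omega)|^2d\omega .$$

Restrict to the $j$-dimensional subspace on which $\deg P_y<j$. After rescaling, equivalence of norms bounds the last integral below by $c\tau^{2j-1}\|P_y\|^2$. The min-max principle and (S8) give $1/E_j\ge c\epsilon^2L^{-(j-1)}/e_1$. ∎

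## S5. Random alignment: Proof of Theorem 6

Let $W_L$ be the Gramian at depth $L$. Put $t_L=\operatorname{tr}W_L$ and $\Omega=[-2b_N,2b_N]$. Constants depend only on $\Lambda$ and the density bound.

*Step 1: concentration in frequency.* Consider the strictly proper rational functions with denominator $\prod_{k=1}^n(s+\mu_k)$, where all $\mu_k\ge b_1$. They have the Takenaka–Malmquist orthonormal basis

$$\frac{\sqrt{2\mu_k}}{s+\mu_k}\prod_{j<k}\frac{s-\mu_j}{s+\mu_j},\qquad k=1,\dots,n.$$

By Cauchy–Schwarz, every such function satisfies

$$|f(\mathrm i\omega)|^2\le(2n/b_1)\langle|f|^2\rangle. \tag{S9}$$

Applying this to the entries of $G_L$ gives $\|G_L(\mathrm i\omega)\|^2\le CLt_L$. At $\omega=0$ we deduce $t_L\ge cb_N^{-2L}/L$. Since $\|G_L(\mathrm i\omega)\|\le|\omega|^{-L}$, frequencies outside $\Omega$ contribute at most a fraction $CL4^{-L}$ of $t_L$.

*Step 2: growth of the trace.* By the Furstenberg–Kesten theorem [14], $L^{-1}\log\|G_L(\mathrm i\omega)\|\to\gamma(\omega)$ almost surely for each fixed $\omega$. Using Step 1 along a sequence of frequencies with $\gamma(\omega)\to\gamma_*$, we get $\liminf L^{-1}\log t_L\ge2\gamma_*$.

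For the converse, put $\gamma_n(\omega)=n^{-1}\mathbb E\log\|G_n(\mathrm i\omega)\|$ and split the product into blocks of length $n$. For fixed $n$, the log-norm of a block is bounded and Lipschitz on $\Omega$, uniformly in the rotations. The strong law of large numbers thus holds uniformly on $\Omega$. Submultiplicativity and Step 1 give

$$\limsup L^{-1}\log t_L\le2\max_\Omega\gamma_n .$$

Along powers of two, the continuous functions $\gamma_n$ decrease to $\gamma$. By compactness, their maxima decrease to $\max_\Omega\gamma\le\gamma_*$. Therefore

$$L^{-1}\log t_L\to2\gamma_*\quad\text{almost surely}. \tag{S10}$$

*Step 3: some target orientation has a large determinant.* Condition on the first $L-1$ layers. Then $\det W_L=\Delta(U_L)$, where

$$\Delta(U)=\det\big\langle(\mathrm i\omega+\Lambda)^{-1}U\,G_{L-1}G_{L-1}^*\,U^T(-\mathrm i\omega+\Lambda)^{-1}\big\rangle$$

is a polynomial of degree $2N$ in the entries of $U$. We claim that, for large $L$,

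$$\max_{SO(N)}\Delta\ge cL^{-N(N-1)}t_{L-1}^N. \tag{S11}$$

Let $w(\omega)$ be the column of $G_{L-1}(\mathrm i\omega)$ that contains its entry of largest $L^2$ norm. Keeping only this column and applying the integral Cauchy–Binet formula gives

$$\Delta(U)\ge\frac1{N!}\int_{\mathbb R^N}|Z(U)|^2\prod_j\frac{d\omega_j}{2\pi},\qquad Z(X)=\det\Big[\frac{(Xw(\omega_j))_k}{\mathrm i\omega_j+b_k}\Big]_{j,k}. \tag{S12}$$

Choose a signed permutation $U''\in SO(N)$ that moves the largest entry of $w$ to the first position. Choose $U'\in SO(N)$ with first column $N^{-1/2}(1,\dots,1)^T$. Let $z=(1,-\mathrm i,0,\dots,0)^T/\sqrt2$. Rotation by $\phi$ in the first coordinate plane is

$$R_\phi=\exp(\mathrm i\phi)\,zz^*+P_0+\exp(-\mathrm i\phi)\,\bar z\bar z^*,$$

where $P_0$ projects onto the other coordinates.

Since $Z$ is homogeneous of degree $N$, the $N$-th Fourier coefficient of $\phi\mapsto Z(U'R_\phi U'')$ is

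$$Z(U'zz^*U'')=\prod_k(U'z)_k\ \prod_j\varphi(\omega_j)\ \det\Big[\frac1{\mathrm i\omega_j+b_k}\Big],\qquad\varphi=z^*U''w .$$

Here $|(U'z)_k|\ge(2N)^{-1/2}$. Also $\langle|\varphi|^2\rangle\ge t_{L-1}/(2N^2)$, because $\langle ww^*\rangle$ is real and positive semidefinite. Averaging (S12) over $\phi$ and using Bessel's inequality gives

$$\max\Delta\ge c\,t_{L-1}^N\ \mathbb E_\omega\Big|\det\Big[\frac1{\mathrm i\omega_j+b_k}\Big]\Big|^2,$$

where the $\omega_j$ are independent with density proportional to $|\varphi|^2$.

By Step 1, this density is at most $CL$ and has mass at most $CL4^{-L}$ outside $\Omega$. With probability at least $1/4$, all the $\omega_j$ therefore lie in $\Omega$ and are pairwise at least $c/L$ apart. On that event, Cauchy's determinant formula bounds the squared determinant below by $cL^{-N(N-1)}$. This proves (S11).

*Step 4: most target orientations have a large determinant.* We use the Brudnyi–Ganzburg inequality [18]. For a real polynomial $P$ of degree $d$, a convex body $\mathcal K\subset\mathbb R^m$ and a subset $\mathcal S\subset\mathcal K$ of positive measure, it states that

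$$\sup_{\mathcal K}|P|\le\big(4m|\mathcal K|/|\mathcal S|\big)^d\sup_{\mathcal S}|P| .$$

Cover $SO(N)$ by finitely many Cayley charts $U=U_0(I-X)(I+X)^{-1}$, with $X$ skew-symmetric and $\|X\|\le1$. In each chart, $\det(I+X)^{2N}\Delta(U)$ is a polynomial of bounded degree in $X$, and $1\le\det(I+X)\le2^N$.

The group $SO(N)$ is connected and analytic. The supremum over one chart is therefore a norm on the finite-dimensional space of polynomial functions of degree at most $2N$ on $SO(N)$, and so it is comparable to the global supremum. Since $U_L$ has bounded density, it follows that

$$\mathbb P\big(\Delta(U_L)\le\eta\max\Delta\big)\le C\eta^c\qquad(\eta>0).$$

Take $\eta=L^{-2/c}$. By (S11) and the Borel–Cantelli lemma, almost surely $\det W_L\ge L^{-C}t_{L-1}^N$ for all large $L$. Every eigenvalue of $W_L$ is at most $t_L\le b_1^{-2}t_{L-1}$. Hence, after enlarging $C$,

$$L^{-C}t_{L-1}\le1/E_N\le1/E_1\le b_1^{-2}t_{L-1}.$$

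Together with (S10), this proves both almost-sure statements.

*Step 5: Haar rotations.* Averaging one layer at a time gives

$$\mathbb E\operatorname{tr}\,G_L(\mathrm i\omega)^*G_L(\mathrm i\omega)=N\big(N^{-1}\operatorname{tr}(\omega^2+\Lambda^2)^{-1}\big)^L .$$

Jensen's inequality then yields $2\gamma_*\le\log(N^{-1}\operatorname{tr}\Lambda^{-2})$.

For the lower bound, follow a fixed real vector through $G_L(0)$, as in Ref. [19]. Each layer multiplies its squared length by a variable distributed as $\chi=\xi^T\Lambda^{-2}\xi$, where $\xi$ is uniform on the unit sphere. Thus $2\gamma_*\ge\mathbb E\log\chi$.

The variable $\chi$ is at least $b_N^{-2}$. It has mean $N^{-1}\operatorname{tr}\Lambda^{-2}$ and variance at most $2b_1^{-4}/N$. Taylor's theorem gives $\log\mathbb E\chi-\mathbb E\log\chi\le(b_N/b_1)^4/N$. ∎
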